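# Counting the Zeros of Smoothed Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether smoothing a mixed complementarity problem can increase the number of solutions. Let the smoothing density $\rho$ have finite absolute mean and distribution function $F$. Shift the smooth residual by independent, identically distributed noise, scaled by the smoothing parameter. We compare the expected number of zeros with the largest number of nondegenerate solutions that the unsmoothed problem attains as its bounds and constant term vary. Some noise distribution keeps the first number at or below the second, for every continuously differentiable problem, if and only if $\rho\ge\gamma F(1-F)$ almost everywhere for some $\gamma>0$. The logistic and normal densities pass this test, and the Chen–Harker–Kanzow–Smale (CHKS) densities fail it. Without noise, every density can turn an affine problem with at most three solutions into one with at least $3^{n-1}$ zeros. For linear complementarity problems, only the CHKS densities guarantee at most $2^n$ nondegenerate zeros in dimension $n\ge2$.

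## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $l<u$ be bounds whose components may be infinite. The mixed complementarity problem asks for a vector $x$ with

$$
x=\operatorname{mid}(l,u,x-f(x)), \tag{1.1}
$$

where mid is the componentwise median. The *classical* problem has $l=0$ and $u=+\infty$.

Gabriel and Moré [11], extending work of Chen and Mangasarian [6], smooth (1.1) with a density $\rho$ for which $\kappa=\int|s|\rho(s)\,ds$ is finite. We keep this assumption throughout. For $\lambda>0$ their smooth residual is

$$
r_\lambda(x)=x-p_\lambda(x-f(x)),\qquad 
[p_\lambda(z)]_i=\int_{-\infty}^{+\infty}\operatorname{mid}(l_i,u_i,z_i-\lambda s)\rho(s)\,ds .
$$

They point out that global optimization uses smoothing to remove minimizers, and they leave open whether the advantages of the normal density carry over to complementarity. This suggests a question about the zeros of $r_\lambda$, which are global minimizers of their least squares problem. *For which densities does smoothing not create solutions?*

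We measure the original problem by its *multiplicity* $m(f)$. This is the largest number of nondegenerate solutions that can be obtained by moving the finite bounds and adding a constant to $f$. We let $N_\lambda(v)$ be the number of solutions of $r_\lambda(x)=v$ at which $r'_\lambda(x)$ is nonsingular. No density guarantees $N_\lambda(0)\le m(f)$. Our main result identifies the densities that guarantee

$$
\mathbb E\,N_\lambda(\lambda\eta)\le m(f), \tag{1.2}
$$

where the components of $\eta$ are independent and have a common distribution that depends only on $\rho$. Each component of the shift $\lambda\eta$ is then of the same order as the smoothing error $\kappa\lambda$ in [11, Lemma 2.4].

Work on smoothing paths, such as that of Chen and Harker [5], Chen and Ye [7], and Dai, Diao, Liu, and Zhang [8], concentrates on monotone and $P_0$ problems. For affine $f$ with a $P$-matrix, $m(f)=1$, and (1.2) follows from [11, Theorem 4.3] and the mean value theorem. We know of no earlier comparison for larger multiplicities. For affine $f$ and the logistic density, Khovanskii's theory [13] bounds $N_\lambda$ by $2^{O(n^2)}$, whereas (1.2) gives at most $3^n$ on average. In spirit, (1.2) is a multivariate counterpart of Schoenberg's variation diminishing property [16].

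Section 2 introduces the constant $\gamma_\rho$ that governs the answer. Section 3 proves (1.2) when $\gamma_\rho>0$, as a case of a bound valid for every density. Section 4 uses nonlinear examples to show that $\gamma_\rho>0$ is necessary. It also determines exactly which continuously differentiable noise densities work. Among smoothing densities with median zero and given $\kappa$, the logistic density needs the least such noise.

Section 5 treats affine problems without noise. A linear complementarity problem has at most $2^n$ nondegenerate solutions, and for $n\ge2$ we show that only the CHKS densities preserve this bound. The closest earlier result is Haas's pair of trinomials with five positive roots [12], which corresponds to the logistic density.

We write $F$ for the distribution function of $\rho$, $\bar F=1-F$, and $\mu$ for the mean of $\rho$. The principal submatrix of $A$ with indices in $\mathcal I$ is $A_{\mathcal I}$, and the empty matrix has determinant one.

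## 2 Smoothing Densities

We need two formulas from [11]. For scalar bounds, $p_\lambda$ is continuously differentiable, with

$$
p_\lambda'(z)=F\Big(\frac{z-l}{\lambda}\Big)-F\Big(\frac{z-u}{\lambda}\Big), \tag{2.1}
$$

where $F(-\infty)=0$ and $F(+\infty)=1$. In $\mathbb R^n$,

$$
r_\lambda'(x)=I-D+Df'(x),\qquad D=\operatorname{diag}(d_i)=p'_\lambda(x-f(x)). \tag{2.2}
$$

Replacing $f(x)$ by $f(\lambda x)/\lambda$ and dividing the bounds by $\lambda$ reduces all our statements to $\lambda=1$. We make this reduction in every proof and then write $p$, $r$, and $N$ without the subscript $\lambda$. For a free variable, $p(z)=z-\mu$. For the classical bounds, $p$ is the function

$$
q(z)=\int_{-\infty}^zF(s)\,ds=z-\mu+\int_z^{+\infty}\bar F(s)\,ds. \tag{2.3}
$$

We also use $\int F\bar F\le\int_{-\infty}^0F+\int_0^{+\infty}\bar F=\kappa$.

**Definition 2.1** *The constant $\gamma_\rho$ is the largest $\gamma\ge0$ such that $\rho\ge\gamma F\bar F$ almost everywhere.*

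The logistic density satisfies $\rho=F\bar F$, so $\gamma_\rho$ compares $\rho$ with the logistic density. This comparison is familiar from isoperimetry; see Bobkov and Houdré [2]. The *CHKS densities* are

$$
\rho(s)=\frac{2\beta}{\big((s-\mu)^2+4\beta\big)^{3/2}},\qquad\beta>0,\quad\mu\in\mathbb R. \tag{2.4}
$$

For these, $q(z)$ is the positive root of $x(x-z+\mu)=\beta$, and $F\bar F=\beta/((s-\mu)^2+4\beta)$. Hence $\gamma_\rho=0$.

**Lemma 2.2** *If $\rho$ is log-concave, then $\gamma_\rho>0$. The standard normal density has $\gamma_\rho=\sqrt{8/\pi}$.*

**Proof.** For log-concave $\rho$, the ratio $\rho/\bar F$ is nondecreasing and $\rho/F$ is nonincreasing on the interval where $0<F<1$ [1]. Thus $\rho/(F\bar F)=\rho/F+\rho/\bar F$ is at least twice the value of $\rho$ at the median.

For the normal density put $\gamma=\sqrt{8/\pi}$ and $J(v)=\rho(F^{-1}(v))$, so that $J''=-1/J$. The function $j(v)=J(v)-\gamma v(1-v)$ is symmetric about $\frac12$ and satisfies $j(0)=j(\frac12)=j'(\frac12)=0$. On $(0,\frac12]$, $j''$ increases from $-\infty$ to a positive value. Hence $j$ is nonnegative on the convex part next to $\frac12$, and therefore also on the concave part next to $0$. Equality at $\frac12$ shows that $\gamma$ cannot be increased. ∎

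**Lemma 2.3** *If $\rho$ has median zero, then $\kappa\gamma_\rho\le2\ln2$. Equality holds if and only if $F(s)=1/(1+e^{-\gamma s})$ for some $\gamma>0$.*

**Proof.** We may assume that $\gamma=\gamma_\rho>0$. Where $0<F<1$, the function $\ln(F/\bar F)$ has derivative at least $\gamma$ almost everywhere, and it vanishes at zero. Thus $\bar F(s)$ and $F(-s)$ are at most $1/(1+e^{\gamma s})$ for $s\ge0$. Integration gives both the inequality and the equality case. ∎

## 3 Multiplicity

A *perturbation* of (1.1) replaces $f$ by $f-c$, with $c\in\mathbb R^n$, and replaces the bounds by $\hat l\le\hat u$. Finite bounds stay finite, and infinite bounds are unchanged.

**Definition 3.1** *A solution $x$ of a perturbation is* nondegenerate *if there is a partition $\pi=(\mathcal L,\mathcal I,\mathcal U)$ of the indices such that $[f'(x)]_{\mathcal I}$ is nonsingular and*

$$
\begin{array}{lll}
x_i=\hat l_i, & f_i(x)>c_i, & i\in\mathcal L,\\
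\hat l_i<x_i<\hat u_i,\quad & f_i(x)=c_i,\quad & i\in\mathcal I,\\
x_i=\hat u_i, & f_i(x)<c_i, & i\in\mathcal U.
\end{array} \tag{3.1}
$$

*The* multiplicity *$m(f)$ is the supremum, over all perturbations, of the number of nondegenerate solutions.*

If $f$ is affine, each partition yields at most one nondegenerate solution. Hence $m(f)\le3^n$, and $m(f)\le2^n$ for the classical problem. Note also that $r_\lambda-v$ is the smooth residual of the perturbation

$$
(f-v,\;l+v,\;u+v), \tag{3.2}
$$

which has the same multiplicity as the original problem. By Sard's theorem, $N_\lambda(v)$ counts all of its zeros for almost every $v$.

In this section the noise has a continuously differentiable density $g$ with $|g'|\le\gamma g$ for some $\gamma>0$. An example is $g(t)=\gamma e^{\gamma t}/(1+e^{\gamma t})^2$. Since $g'$ is integrable, $g$ is bounded and $\int g'=0$. We set

$$
\omega=\max\{\gamma F\bar F-\rho,\,0\},\qquad\delta=\int\omega(s)\,ds .
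$$

Then $\delta\le\gamma\kappa$, and $\delta=0$ when $\gamma\le\gamma_\rho$.

We first build a measure on the perturbations of a single coordinate. Given scalar bounds and $(x,y)\in\mathbb R^2$, put $z=x-y$ and split $w=g(x-p(z))$ into the three weights

$$
w_L=w\,\bar F(z-l),\qquad w_I=w\,p'(z),\qquad w_U=w\,F(z-u).
$$

**Lemma 3.2** *There is a measure $\nu$ of total mass at most $1+2\delta$ on the scalar perturbations $(\hat l,\hat u,c)$ with the following properties. The inequalities hold for every $(x,y)$.*

(a) *If $l$ is finite, then $(\hat l,c)$ has a density $k_L$ with $\int_{-\infty}^yk_L(x,c)\,dc\ge w_L(x,y)$.*

(b) *If $u$ is finite, then $(\hat u,c)$ has a density $k_U$ with $\int_y^{+\infty}k_U(x,c)\,dc\ge w_U(x,y)$.*

(c) *We have $\nu=\int\nu_y\,dy$, where $\nu_y$ is carried by $\{c=y\}$ and $\nu_y\{\hat l<x<\hat u\}\ge w_I(x,y)$.*

**Proof.** Let $\dot w=g'(x-p(z))$ and $e=w\,[\omega(z-l)+\omega(z-u)]$, with $\rho$ and $\omega$ equal to zero at $\pm\infty$. Define

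$$
\begin{aligned}
k_L&=w\,\rho(z-l)+\dot w\,p'(z)\bar F(z-l)+e,\\
k_U&=w\,\rho(z-u)-\dot w\,p'(z)F(z-u)+e.
\end{aligned}
$$

By (2.1), $p'(z)\le F(z-l)$ and $p'(z)\le\bar F(z-u)$. The middle terms are therefore bounded in absolute value by $\gamma w\,(F\bar F)(z-l)$ and $\gamma w\,(F\bar F)(z-u)$, respectively. Since $\rho+\omega\ge\gamma F\bar F$, both $k_L$ and $k_U$ are nonnegative. The same bounds show that they are integrable along every horizontal and vertical line.

The change of variables $(x,y)\mapsto(x-p(z),z)$ preserves area. Because $\int g=1$ and $\int g'=0$, the integrals of $k_L$ and $k_U$ over the plane are each at most $1+2\delta$.

The weights are locally absolutely continuous along every horizontal and vertical line. Using $1-p'(z)=\bar F(z-l)+F(z-u)$, we obtain, almost everywhere on each such line,

$$
\partial_yw_L=k_L-e,\qquad\partial_yw_U=e-k_U,\qquad\partial_xw_I=k_L-k_U. \tag{3.3}
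$$

If $l$ is finite, then $w_L\to0$ as $y\to-\infty$. If $u$ is finite, then $w_U\to0$ as $y\to+\infty$. Integrating the first two identities gives the inequalities in (a) and (b).

It remains to construct $\nu$. Suppose that both bounds are finite, and let

$$
K_L(x,y)=\int_{-\infty}^xk_L(s,y)\,ds,\qquad K_U(x,y)=\int_{-\infty}^xk_U(s,y)\,ds .
$$

Since $w_I\to0$ as $x\to\pm\infty$, (3.3) shows that $K_L-K_U=w_I\ge0$, and that $K_L$ and $K_U$ have a common limit $K(y)$ as $x\to+\infty$. Let $\nu_y$ be the image of Lebesgue measure on $0<t<K(y)$ under

$$
\hat l=\min\{x:K_L(x,y)\ge t\},\qquad\hat u=\min\{x:K_U(x,y)\ge t\},\qquad c=y .
$$

Then $\hat l\le\hat u$, these variables have densities $k_L(\cdot,y)$ and $k_U(\cdot,y)$, and

$$
\nu_y\{\hat l<x<\hat u\}=K_L(x,y)-K_U(x,y)=w_I(x,y).
$$

If only $l$ is finite, give $(\hat l,c)$ the density $k_L$. Then (c) follows by integrating $\partial_xw_I\le k_L$ from $-\infty$, where $w_I$ vanishes. If only $u$ is finite, give $(\hat u,c)$ the density $k_U$ and integrate $-\partial_xw_I\le k_U$ up to $+\infty$. If neither bound is finite, give $c$ the density $w_I=g(y+\mu)$. ∎

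With one finite bound and $\delta=0$, this construction is related to McFadden's extreme value models [15] and to the Archimax distributions of [4]. With two finite bounds, the third identity in (3.3) is what lets one measure serve all three cases of (3.1).

The next proof expands a Jacobian determinant and interprets each term as a count for a simpler system. Bürgisser, Ergür, and Tonelli-Cueto [3] and Ergür, Telek, and Tonelli-Cueto [9] used this idea for sparse polynomials with Gaussian coefficients. Here $f$ is arbitrary, and only the right-hand side is random.

**Theorem 3.3** *Let $f$ be continuously differentiable. If the components of $\eta$ are independent with a continuously differentiable density $g$ such that $|g'|\le\gamma g$, then for all bounds and all $\lambda>0$,*

$$
\mathbb E\,N_\lambda(\lambda\eta)\le(1+2\delta)^n\,m(f).
$$

*In particular,* (1.2) *holds if $\gamma\le\gamma_\rho$.*

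**Proof.** The area formula [10, Section 3.3] states that if $\Phi:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $\varphi\ge0$ is Borel, then

$$
\int\varphi(x)\,|\det\Phi'(x)|\,dx=\int\sum_{\Phi(x)=v,\ \det\Phi'(x)\ne0}\varphi(x)\,dv. \tag{3.4}
$$

Taking $\Phi=r$ gives

$$
\mathbb E\,N(\eta)=\int\prod_{i=1}^n g(r_i(x))\,|\det r'(x)|\,dx .
$$

By (2.2) and linearity of the determinant in each row,

$$
\det r'(x)=\sum_{\mathcal I}\det[f'(x)]_{\mathcal I}\prod_{i\in\mathcal I}d_i\prod_{i\notin\mathcal I}(1-d_i).
$$

Evaluate the weights of coordinate $i$ at $(x_i,f_i(x))$. Then $g(r_i)d_i=w_{I,i}$ and $g(r_i)(1-d_i)=w_{L,i}+w_{U,i}$. The triangle inequality yields

$$
\mathbb E\,N(\eta)\le\sum_\pi\int w_\pi(x)\,\big|\det[f'(x)]_{\mathcal I}\big|\,dx,\qquad 
w_\pi=\prod_{i\in\mathcal L}w_{L,i}\prod_{i\in\mathcal I}w_{I,i}\prod_{i\in\mathcal U}w_{U,i}. \tag{3.5}
$$

A partition that assigns an index to an infinite bound has $w_\pi=0$ and can be omitted.

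Let $\nu$ now be the product of the $n$ measures from Lemma 3.2. For a perturbation, let $n_\pi$ be the number of nondegenerate solutions with partition $\pi$. We show that $\int n_\pi\,d\nu$ is at least the term of (3.5) that belongs to $\pi$.

Define $\Phi_i(x)=f_i(x)$ for $i\in\mathcal I$, and $\Phi_i(x)=x_i$ otherwise. Then $\det\Phi'(x)=\det[f'(x)]_{\mathcal I}$. The equations in (3.1) read $\Phi(x)=v$, where $v_i$ is $\hat l_i$, $c_i$, or $\hat u_i$ according as $i$ lies in $\mathcal L$, $\mathcal I$, or $\mathcal U$.

Hold $v$ fixed and integrate over the remaining data of the perturbation. The system $\Phi(x)=v$ has at most countably many nonsingular solutions. For each of them, Lemma 3.2 shows that the inequalities in (3.1) hold on a set of measure at least $w_\pi(x)$. Integrating over $v$ and applying (3.4), we obtain

$$
\int n_\pi\,d\nu\ge\int w_\pi(x)\,\big|\det[f'(x)]_{\mathcal I}\big|\,dx .
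$$

The signs of $f_i(x)-c_i$ determine the partition of a solution, so $\sum_\pi n_\pi\le m(f)$. Since $\nu$ has mass at most $(1+2\delta)^n$, the result follows from (3.5). ∎

## 4 Necessity

We now show that the condition $|g'|\le\gamma_\rho g$ cannot be weakened. Let $g$ be any continuously differentiable density, let $G$ be its distribution function, and set

$$
H(x,y)=G(x-q(x-y)).
$$

For a rectangle with corners $P_{ij}=(\alpha_i,\beta_j)$, where $\alpha_1<\alpha_2$ and $\beta_1<\beta_2$, write

$$
\Delta(H)=H(P_{22})-H(P_{12})-H(P_{21})+H(P_{11}).
$$

Then $\Delta(H)$ is the integral over the rectangle of

$$
\partial_y\partial_xH=g(x-q(z))\,\rho(z)+g'(x-q(z))\,F(z)\bar F(z),\qquad z=x-y. \tag{4.1}
$$

**Lemma 4.1** *Suppose that $\Delta(H)<0$ for some rectangle, and let $1<\theta<1-\Delta(H)$. If $\eta_1,\eta_2$ are independent with density $g$, then there is a continuously differentiable problem on $[0,+\infty)\times\mathbb R$ with $0<m(f)<+\infty$ and $\mathbb E\,N_1(\eta)\ge\theta\,m(f)$.*

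**Proof.** Let $P_\pm=\pm(R,R)$ with $R$ large, and consider the segments

$$
[P_-,P_{12}],\qquad[P_{11},P_{21}],\qquad[P_{22},P_+].
$$

Both coordinates are nondecreasing along each of them. The increments of a function $\chi$ along the three segments add up to

$$
\Sigma(\chi)=\chi(P_+)-\chi(P_-)-\Delta(\chi).
$$

Since $H(P_+)\to1$ and $H(P_-)\to0$ as $R\to+\infty$, we can fix $R$ and $\theta'$ with $\Sigma(H)>\theta'>\theta$. In contrast, the indicator $\chi$ of a quadrant $\{x\ge\alpha,\ y\ge\beta\}$ has $\Delta(\chi)\ge0$, and hence $\Sigma(\chi)\le1$.

Choose an odd $M$ with $M\theta'\ge(M+2)\theta$. Form a path that runs back and forth along each segment in turn, traversing it $M$ times. Join the three parts by the vertical segments from $P_{12}$ to $P_{11}$ and from $P_{21}$ to $P_{22}$. Parametrize the path by a continuously differentiable map $(X(t),Y(t))$ that has zero velocity at every vertex and is constant for large positive and large negative $t$. For $K>0$ define

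$$
f(x,t)=\big(Y(t),\;K(x-X(t))\big),
$$

where $x$ has lower bound zero and $t$ is free.

A nondegenerate solution of a perturbation satisfies $x=X(t)+c_2/K$. With $\alpha=\hat l_1-c_2/K$, it also satisfies one of

$$
X(t)=\alpha,\ \ Y(t)>c_1,\ \ X'(t)\ne0;\qquad\qquad X(t)>\alpha,\ \ Y(t)=c_1,\ \ Y'(t)\ne0 .
$$

In either case the indicator $\chi$ of the quadrant with corner $(\alpha,c_1)$ jumps along the path at $t$, in the interior of a traversal. Since $\chi$ is monotone during each traversal, there are at most $M\Sigma(\chi)+2$ such solutions. Some quadrants do produce one, so $0<m(f)\le M+2$.

The smooth residual is

$$
r(x,t)=\big(x-q(x-Y(t)),\;K(x-X(t))+\mu\big).
$$

Given $\eta_2$, the second equation of $r=\eta$ yields $x=X(t)+\varepsilon$ with $\varepsilon=(\eta_2-\mu)/K$. By (3.4) in one variable, the conditional expectation of $N(\eta)$ is the total variation of $t\mapsto H(X(t)+\varepsilon,Y(t))$. This is at least $M\Sigma(H(\cdot+\varepsilon,\cdot))$. For large $K$, bounded convergence gives $\mathbb E\,N(\eta)\ge M\theta'\ge\theta\,m(f)$. ∎

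**Theorem 4.2** *Let the components of $\eta$ be independent and identically distributed. Assume either that*

(a) *they have a continuously differentiable density $g$ with $|g'(t)|>\gamma_\rho g(t)$ for some $t$, or that*

(b) *$\gamma_\rho=0$, and their distribution is arbitrary.*

*Then there is a $\theta>1$ such that, for every $\lambda>0$ and every even $n$, some continuously differentiable problem in $\mathbb R^n$ has $0<m(f)<+\infty$ and*

$$
\mathbb E\,N_\lambda(\lambda\eta)\ge\theta^{n/2}m(f).
$$

**Proof.** Both the multiplicity and the expected number of zeros multiply under direct sums. It is therefore enough to treat $n=2$.

Consider (a). Replacing $\rho(s)$, $f(x)$, and $[l,u]$ by $\rho(-s)$, $-f(-x)$, and $[-u,-l]$ changes $r(x)$ to $-r(-x)$. It leaves $\gamma_\rho$ and the multiplicity unchanged. Replacing $\eta$ by $-\eta$ as well, we may assume that $g'(t)<0$. There is then a $\gamma>\gamma_\rho$ such that $g'<-\gamma g<0$ on an interval. By Definition 2.1, $\rho<\gamma F\bar F$ on a set of positive measure. Since $(x,y)\mapsto(x-q(z),z)$ preserves area, (4.1) is negative on a set of positive area. By the Lebesgue differentiation theorem, some rectangle has $\Delta(H)<0$, and Lemma 4.1 applies.

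For (b), let $\zeta$ be a standard normal vector independent of $\eta$. The components of $\eta+\zeta$ satisfy (a), so some problem has $\mathbb E\,N(\eta+\zeta)\ge\theta\,m(f)$. Hence $\mathbb E\,N(\eta+v)\ge\theta\,m(f)$ for some fixed $v$. The perturbation (3.2) is the required problem. ∎

Theorems 3.3 and 4.2 combine into our main result.

**Theorem 4.3** *Some distribution of the independent components of $\eta$ makes* (1.2) *valid for all continuously differentiable problems and all $\lambda>0$ if and only if $\gamma_\rho>0$. A continuously differentiable density $g$ has this property if and only if $|g'|\le\gamma_\rho g$. If $\gamma_\rho>0$, the infimum of $\mathbb E|\eta_i|$ over these densities is $1/\gamma_\rho$.*

**Proof.** Only the last claim is new. If $|g'|\le\gamma_\rho g$ and $\mathbb E|\eta_i|$ is finite, integration by parts gives

$$
1=-\int t\,g'(t)\,dt\le\gamma_\rho\,\mathbb E|\eta_i| .
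$$

The densities proportional to $\exp(-\gamma_\rho\sqrt{t^2+\varepsilon})$ approach equality as $\varepsilon\to0$. ∎

By Lemma 2.3, if $\rho$ has median zero, this infimum is at least $\kappa/(2\ln2)\approx0.721\kappa$, with equality only for logistic densities. It is $\pi\kappa/4\approx0.785\kappa$ for a centered normal density and $\kappa$ for a centered uniform density. For the CHKS density, the next result shows that a fixed noise profile must be widened by a factor of order $\sqrt n$ merely to obtain (1.2) up to a constant.

**Corollary 4.4** *Let $\rho(s)=2(s^2+4)^{-3/2}$, and let the components of $\eta$ be independent with a continuously differentiable density $g$ such that $|g'|\le g$. There is an $a>0$ such that, for all sufficiently large $\sigma$ and all even $n$,*

$$
e^{an/\sigma^2}\le\sup\frac{\mathbb E\,N_\lambda(\lambda\sigma\eta)}{m(f)}\le e^{4n/\sigma^2}.
$$

*The supremum is over continuously differentiable problems in $\mathbb R^n$ with $0<m(f)<+\infty$.*

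**Proof.** Apply Theorem 3.3 with $\gamma=1/\sigma\le\frac12$. Here $F\bar F=1/(s^2+4)$, so $\omega(s)$ vanishes for $|s|\le\sigma$ and is at most $1/(\sigma s^2)$ elsewhere. Thus $\delta\le2/\sigma^2$, which gives the upper bound.

Let $k_\sigma$ be the function (4.1) for the density of $\sigma\eta_i$. As $\sigma\to+\infty$,

$$
\sigma^4k_\sigma(\sigma x,\sigma y)\to\frac{2g(x)}{(y-x)^3}+\frac{g'(x)}{(y-x)^2}
$$

uniformly on compact subsets of $\{y>x\}$. The limit is negative on a small rectangle where $g'(x)<0$ and $y$ is large. Dilating this rectangle by $\sigma$ gives $\Delta(H)\le-a'/\sigma^2$ for some $a'>0$. Lemma 4.1 and direct sums give the lower bound. ∎

## 5 Exact Zeros

Without the random shift, smoothing can create exponentially many solutions even when $f$ is affine.

**Theorem 5.1** *Let $\rho$, $\lambda>0$, and $n\ge2$ be given. Put $j=3$ if all bounds are finite, and $j=2$ if the bounds are classical. In either case there is an affine $f$ such that every perturbation has at most $j$ solutions, while $N_\lambda(0)\ge j^{\,n-1}$.*

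**Proof.** Let $p_i$ be the scalar smoothing function of coordinate $i$. Choose $0<a_i<\sup p_i'$, and set $\phi_i(t)=p_i(t)-a_it$. Since $p_1'(t)\to0$ as $t\to-\infty$, there is a $t_0$ with $\phi_1'(t_0)=0$.

Each $\phi_i$ increases somewhere and tends to $+\infty$ as $t\to-\infty$. As $t\to+\infty$, it tends to $-\infty$ for finite bounds and to $+\infty$ for classical bounds. It therefore takes every value in some interval at least $j$ times. By Sard's theorem this interval contains a regular value $v_i$. All values near $v_i$ then have at least $j$ simple preimages.

For positive constants $K_i$, $\varepsilon$, and $\tau$, consider the linear relations

$$
\begin{aligned}
z_1&=t_0+\tau z_2,\\
z_{i+1}&=K_i(x_i-a_iz_i-v_i),\qquad2\le i\le n,\\
x_1-a_1z_1-\phi_1(t_0)&=\tau\varepsilon z_{n+1}.
\end{aligned} \tag{5.1}
$$

When $x_i=p_i(z_i)$, the middle relations define a function $z_{n+1}=Z(z_2)$. Choose $K_n,K_{n-1},\dots,K_2$ in this order, each sufficiently large. Each step provides $j$ simple preimages for every simple zero already found, so $Z$ has at least $j^{\,n-1}$ simple zeros. Next choose $\varepsilon$ with

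$$
L=\varepsilon K_2\cdots K_n<\min\{a_1,1-a_1\}.
$$

For fixed $x$, the first two lines of (5.1) make $\tau\varepsilon z_{n+1}$ an affine function of $z_1$ with slope at most $L<a_1$ in absolute value. Thus (5.1) determines $z=(z_1,\dots,z_n)$ as an affine function of $x$. Define $f(x)=x-z(x)$.

A solution of a perturbation satisfies $x_i=\operatorname{mid}(\hat l_i,\hat u_i,z_i+c_i)$. Each $x_i-a_iz_i$ is then a continuous function of $z_i$ with at most $j$ linear pieces, of slope $-a_i$ or $1-a_i$. Hence $z_1$ determines $x$, and the right side of the last relation in (5.1) is an $L$-Lipschitz function of $z_1$. Each linear piece of the left side is steeper, and so contains at most one solution. There are at most $j$ solutions in all.

The zeros of $r$ correspond to the roots of

$$
\frac{\phi_1(t_0+\tau z_2)-\phi_1(t_0)}{\tau}=\varepsilon Z(z_2).
$$

The same elimination, applied to the linearized equations, shows that $r'$ is nonsingular at a simple root. As $\tau\to0$, the left side and its derivative tend to zero uniformly on compact sets. Hence $j^{\,n-1}$ simple roots persist for small $\tau$. ∎

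We next ask whether smoothing at least respects the bound $2^n$ for linear complementarity problems. For $n=2$ this is a question about the convex curve $\Gamma=\{(z,q(z))\}$. Given an affine map $T=(T_1,T_2)$ of the plane, let

$$
h_T(z)=q\big(T_1(z,q(z))\big)-T_2(z,q(z)).
$$

The sign of $h_T(z)$ records the side of $\Gamma$ on which $T(z,q(z))$ lies.

**Lemma 5.2** *If some $h_T$ changes sign at least five times, then some classical affine problem in $\mathbb R^2$ has $N_1(0)\ge5$.*

**Proof.** The sign changes survive small changes in $T$. We may therefore assume that the coefficient of $z$ in $T_2$ is nonzero. By adjusting the constant term of $T_2$, we may also assume that zero is a regular value of $h_T$. The relation $(z_2,x_2)=T(z_1,x_1)$ then determines $z$ as an affine function of $x$. For $f(x)=x-z(x)$, eliminating $x_1$, $x_2$, and $z_2$ from $r(x)=0$ leaves $h_T(z_1)=0$, which has at least five simple roots. ∎

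The following proof draws on two classical notions of affine geometry: curves tangent to an affine vector field (the W-curves of Klein and Lie) and the local affine normal form of a curve. It requires no smoothness of $\rho$.

**Lemma 5.3** *If no $h_T$ changes sign five or more times, then $\rho$ is a CHKS density.*

**Proof.** For an affine map $V=(V_1,V_2)$,

$$
\lim_{\varepsilon\to0}\frac{h_{I+\varepsilon V}(z)}{\varepsilon}=F(z)V_1(z,q(z))-V_2(z,q(z)). \tag{5.2}
$$

The maps $V$ form a space of dimension six. If the functions (5.2) also formed a space of dimension six, there would be six points at which their values could be prescribed freely. Alternating values would give an $h_T$ with five sign changes. Thus (5.2) vanishes identically for some $V\ne0$.

Use the affine coordinates $x=q(z)$ and $y=q(z)-z+\mu$ on $\Gamma$. By (2.3), $x'=F$ and $y'=-\bar F$. The vanishing of (5.2) becomes

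$$
\bar F\,\ell_1(x,y)+F\,\ell_2(x,y)=0,
$$

where $\ell_1=-V_2$ and $\ell_2=V_1-V_2$ are affine and not both zero. As $z\to-\infty$, we have $x\to0$ and $y\to+\infty$, and $Fy\to0$ because $\kappa$ is finite. Hence $\ell_1\to0$, which forces $\ell_1$ to be a multiple of $x$. Letting $z\to+\infty$ shows in the same way that $\ell_2$ is a multiple of $y$.

On the open interval where $0<F<1$, both $x$ and $y$ are positive. It follows that $\bar Fx=aFy$ there for some $a>0$, and integration gives $x^ay=\beta>0$. At a finite endpoint of the interval, $x$ or $y$ would vanish. Thus the interval is $\mathbb R$, and $\Gamma$ is the curve $y=\beta x^{-a}$. If $a=1$, we obtain (2.4).

Assume that $a\ne1$. Put $x=1+t$ and

$$
v=\frac{2(y/\beta-1+at)}{a(a+1)}=t^2+b_3t^3+b_4t^4+b_5t^5+O(t^6),
$$

where

$$
b_3=-\frac{a+2}3,\qquad b_4=\frac{(a+2)(a+3)}{12},\qquad b_5=-\frac{(a+2)(a+3)(a+4)}{60}.
$$

In the affine coordinates $(\xi,v)$ with $\xi=t+b_3v/2$, the curve is locally the graph of an analytic function $\psi(\xi)=\xi^2+\psi_4\xi^4+\psi_5\xi^5+O(\xi^6)$. Substitution gives

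$$
\psi_4=b_4-\tfrac54b_3^2=-\frac{(a+2)(2a+1)}{36},\qquad
\psi_5=b_5-3b_3b_4+2b_3^3=-\frac{(a+2)(2a+1)(a-1)}{270}.
$$

Both coefficients are nonzero. Consider the maps

$$
T(\xi,v)=\big(-(1+\varepsilon_4)\xi+\varepsilon_3v,\ (1+\varepsilon_2)v+\varepsilon_1\xi+\varepsilon_0\big).
$$

For small $\xi$ and $\varepsilon=(\varepsilon_0,\dots,\varepsilon_4)$, the side of $\Gamma$ on which $T(\xi,\psi(\xi))$ lies is given by the sign of

$$
h(\xi,\varepsilon)=\psi\big(-(1+\varepsilon_4)\xi+\varepsilon_3\psi(\xi)\big)-(1+\varepsilon_2)\psi(\xi)-\varepsilon_1\xi-\varepsilon_0 .
$$

We have $h(\xi,0)=-2\psi_5\xi^5+O(\xi^6)$. Up to terms of order $\xi^5$, the five partial derivatives with respect to $\varepsilon$ at $\varepsilon=0$ are

$$
-1,\qquad-\xi,\qquad-\xi^2-\psi_4\xi^4,\qquad-2\xi^3,\qquad2\xi^2+4\psi_4\xi^4 .
$$

They are linearly independent because $\psi_4\ne0$. For small $\tau$, the inverse function theorem therefore provides an $\varepsilon=O(\tau^2)$ for which the Taylor polynomial of $h(\cdot,\varepsilon)$ of degree four is $-2\psi_5(4\tau^4\xi-5\tau^2\xi^3)$. Then

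$$
\lim_{\tau\to0}\tau^{-5}h(\tau s,\varepsilon)=-2\psi_5\,s(s^2-1)(s^2-4).
$$

The limit has five sign changes, which contradicts the hypothesis. ∎

**Theorem 5.4** *Fix $n\ge2$ and $\lambda>0$. The bound $N_\lambda(0)\le2^n$ holds for all classical affine problems in $\mathbb R^n$ if and only if $\rho$ is a CHKS density. For every other density, some classical affine problem has*

$$
N_\lambda(0)\ge\Big(\frac54\Big)^{\lfloor n/2\rfloor}2^n .
$$

**Proof.** For the density (2.4) and $z=x-f(x)$,

$$
x_i(f_i(x)+\mu)-\beta=r_i(x)\Big(x_i+\frac{\beta}{q(z_i)}\Big).
$$

The last factor is positive at a zero of $r$. A nonsingular zero of $r$ is thus a nonsingular solution of $n$ equations of degree at most two. By Bézout's theorem there are at most $2^n$ of these.

For any other density, Lemmas 5.2 and 5.3 give a problem in $\mathbb R^2$ with five nonsingular zeros. Take the direct sum of $\lfloor n/2\rfloor$ copies. If $n$ is odd, add the scalar problem $f(x)=2v-x$. Its zeros correspond to the roots of $q(z)-z/2=v$, and for large $v$ there are two simple roots. ∎

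The number five cannot be improved for all densities. For the logistic density, $r(x)=0$ reads $e^{-x_i}+e^{-f_i(x)}=1$. When $n=2$ and $f$ is affine, this is a pair of trinomial equations, with real exponents, in $e^{-x_1}$ and $e^{-x_2}$. Li, Rojas, and Wang [14] proved that such a pair has at most five isolated positive roots.

## 6 Concluding Remarks

The two guarantees studied here exclude each other. The CHKS densities are the only ones that preserve the worst-case bound $2^n$, and they violate (1.2) for every noise distribution. Every log-concave density satisfies (1.2) with suitable noise and violates the bound $2^n$. The normal density therefore does have a smoothing property that the CHKS density lacks. For the same error constant $\kappa$, the logistic density achieves it with slightly less noise.

The examples of Section 4 are nonlinear and contain free variables. We have not determined whether $\gamma_\rho>0$ remains necessary when (1.2) is required only for affine $f$. Our results also count only zeros of the residual, and do not bound the number of local minimizers of $\|r_\lambda\|^2$ with nonzero residual.
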